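# Sentinel Arms and the Price of Short Segments in Piecewise-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for piecewise-stationary bandits with $A$ arms, $\Upsilon$ breakpoints and horizon $T$ scale as $\sqrt{A\Upsilon T}$. We determine how far they can be lowered by taking into account *which* arms change, when gaps and changes are bounded away from zero and the horizon is long. Suppose that segments last at least $L$ rounds, and that each breakpoint moves a set of arms from a known family with fractional hitting number $\kappa$. For instance, $\kappa=A/m$ if at least $m$ arms move. Unless all arms are required to move, the minimax regret is, up to constant factors,
$$\sqrt{\kappa\Upsilon T}+\frac{\kappa T}{L}\ln\Big(1+\frac{L}{\kappa}\sqrt{\frac{A\Upsilon}{T}}\Big).$$
If the family is unknown, the terms $\sqrt{\kappa AT}+(\kappa A^2T^2/L)^{1/3}$ must be added, with the total capped at $\sqrt{A\Upsilon T}$. This is tight within $\sqrt{\ln A}$. On well-separated instances, an algorithm that is told nothing about the number or the supports of the breakpoints attains $O\big(\sqrt{AT(1+\sum_k1/m_k)}\big)$, where $m_k$ arms move at breakpoint $k$. This harmonic count is optimal.

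**Keywords:** Multi-Armed Bandits; Change-Point Detection; Minimax Lower Bounds.

## 1. Introduction

In a piecewise-stationary bandit, the mean rewards of the arms are constant between unknown breakpoints. An arm that has been found inferior may later become the best, so a learner has to keep revisiting it. GLR-klUCB (Besson, Kaufmann, Maillard and Seznec, 2022) does so by forcing pulls of every arm and passing the rewards to a change-point detector.

Besson et al. distinguish the number $\Upsilon_T$ of breakpoints from the number $C_T$ of changepoints on individual arms. If $m_k$ arms move at breakpoint $k$, then $C_T=\sum_km_k$. For changes of constant size that are about $\sqrt{AT\ln T}$ rounds apart, they prove a regret of $O(\sqrt{A\Upsilon_TT\ln T})$ with global restarts. With local restarts and known $C_T$ they prove $O(\sqrt{AC_TT\ln T})$. A breakpoint therefore counts for $1$ in the first bound and for $m_k$ in the second.

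We show that the correct count is $1/m_k$. Every arm that moves can reveal the breakpoint, so it acts as a *sentinel* for the others. More generally, it is enough to watch a collection of arms that meets every set of arms that may change.

Two obstacles limit this gain. First, two successive breakpoints can cancel on all arms but one. A learner that overlooks the segment between them faces a single-arm change that no sentinel reveals. Second, the sentinels may have to be learned, and this can only be done by noticing such short segments.

Our contributions are as follows. (1) A lower bound that gives the trade-off between the structure of the changes and their spacing, up to constant factors. (2) A lower bound on the cost of learning the sentinels, tight within $\sqrt{\ln A}$. (3) An algorithm that attains both bounds, with a self-tuned version that attains the harmonic count.

**Outline.** Section 2 gives the model and earlier work. Section 3 contains the lower bounds. The algorithm is described in Section 4 and analyzed in Section 5. All lemmas are proved in the appendices.

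## 2. Setup and Related Work

There are $A\ge2$ arms and $T\ge3$ rounds. Rewards are independent and lie in $[0,1]$. The breakpoints $\tau^{(1)}<\dots<\tau^{(\Upsilon_T)}$ are fixed in advance, and we set $\tau^{(0)}=0$ and $\tau^{(\Upsilon_T+1)}=T$. Segment $k$ is the interval $(\tau^{(k)},\tau^{(k+1)}]$ and has length $L_k$. On it, the rewards of arm $a$ are i.i.d. with mean $\mu_a^{(k)}$. Writing $\mu_a(t)$ for the mean at round $t$ and $A_t$ for the arm played, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a(t)-\mu_{A_t}(t)\Big).$$

We fix $\Delta\in(0,1/8]$. The letters $c$ and $C$ denote positive constants that depend only on $\Delta$. The *support* of breakpoint $k$ and its *width* are
$$E_k=\big\{a:|\mu_a^{(k)}-\mu_a^{(k-1)}|\ge\Delta\big\},\qquad m_k=|E_k|.$$
Arms outside $E_k$ may move by smaller amounts.

**Assumption 1.** Every nonzero sub-optimality gap is at least $\Delta$, and every support is nonempty.

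**Definition 2.** The *fractional hitting number* $\kappa(\mathcal H)\in[1,A]$ of a nonempty family $\mathcal H$ of nonempty sets of arms is given by
$$\frac1{\kappa(\mathcal H)}=\max_w\min_{E\in\mathcal H}w(E)=\min_\nu\max_a\mathbb P_{E\sim\nu}(a\in E).\tag{1}$$
Here $w$ ranges over distributions on the arms and $\nu$ over distributions on $\mathcal H$. The second equality is the minimax theorem.

The family of all sets of size $m$ has $\kappa=A/m$. A family of $g$ disjoint groups of arms has $\kappa=g$.

Given integers $L,\Upsilon\ge1$, let $\mathcal M(\mathcal H)$ be the class of instances that satisfy Assumption 1 and have:

- at most $\Upsilon$ breakpoints;
- all segments of length at least $L$;
- every support containing a member of $\mathcal H$.

We write $R^\star(\mathcal H)$ for the minimax regret over $\mathcal M(\mathcal H)$. For an integer $\kappa\in\{1,\dots,A\}$, we write $R^\star_\kappa$ for the minimax regret over the union of all $\mathcal M(\mathcal H)$ with $\kappa(\mathcal H)\le\kappa$. This second quantity describes an unknown family. The rates involve
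$$\rho(\kappa)=\sqrt{\kappa\Upsilon T}+\frac{\kappa T}{L}\ln(1+y),\qquad y=\frac L\kappa\sqrt{\frac{A\Upsilon}{T}},\qquad \Upsilon^\dagger=\kappa+\Big(\frac{\kappa^2AT}{L^2}\Big)^{1/3}.$$
We call the horizon *long* if $T\ge C_0A^4\Upsilon\ln^2T$, where $C_0$ is a large enough constant depending on $\Delta$.

### 2.1 Worst-Case Guarantees

Exp3.S (Auer et al., 2002) has regret $\tilde O(\sqrt{A\Upsilon T})$, and AdSwitch (Auer et al., 2019) obtains this rate without knowing $\Upsilon$. Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022) replace $\Upsilon$ by the number of switches, or of significant switches, of the best arm. Huang et al. (2025) give a modular analysis of detector-based policies. All these bounds keep the factor $A$, however many arms move.

The matching lower bound of Seznec et al. (2020) uses gaps that vanish with $T$. With such gaps, relearning the best arm on each segment already costs $\sqrt{A\Upsilon T}$. Assumption 1 isolates the cost of *noticing* the changes. For that cost, Garivier and Moulines (2011) obtain $\Omega(\sqrt T)$ by raising an arm during a period in which it is rarely played. The direct construction in Lemma 7 is their argument.

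### 2.2 Exploiting the Structure of the Changes

The closest works are those of Mukherjee and Maillard (2019) and Komiyama et al. (2021). They assume that *all* arms move together and show that forced exploration can then be dropped. Under separation conditions, the former obtain logarithmic regret. Our results cover every other family of supports.

Levy et al. (2026) give classes of arms their own volatility budgets, which limits how much arms can move. Gerogiannis et al. (2026) report experiments in which a learned choice of the arm to explore detects more changes than round-robin. To our knowledge, no earlier work gives the minimax regret in terms of supports and spacing.

### 2.3 Borrowed Tools

Cheap tests that are prolonged only on suspicion are standard in data-efficient change detection (Banerjee and Veeravalli, 2013; Chandar and Tchamkerten, 2015). Our weight update is Soft-Bayes (Orseau et al., 2017) with fixed-share mixing (Herbster and Warmuth, 1998). Updating only on light sets follows the reweighting method for hitting sets (Brönnimann and Goodrich, 1995). Raising the exploration rate after each detection is an idea of Besson et al. (2022). We alter it by giving each detection an inverse-propensity weight.

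## 3. Regret Lower Bounds

### 3.1 Statement of the Bounds

The first result allows the breakpoints to differ in structure and spacing.

**Theorem 3.** For $j=1,\dots,J$, let $\ell_j\ge1$ be an integer. Let $\nu_j$ be a distribution on nonempty subsets of $\{2,\dots,A\}$ that includes each arm with probability at most $v_j\le1$. Assume $T\ge\max\{128A^3J,\ 20\sum_j\ell_j\}$. For every policy there is a Bernoulli instance satisfying Assumption 1 on which
$$R_T\ge\frac1{768}\inf_{\alpha>0}\Big\{\alpha T+\frac1\alpha\sum_{j=1}^J\Big(\frac1{v_j}+Ae^{-\alpha v_j\ell_j}\Big)\Big\}.$$
Its breakpoints form $J$ groups of at most four. The supports in group $j$ all contain one set of positive $\nu_j$-probability, and the segments adjacent to these breakpoints have length at least $\ell_j$.

**Corollary 4 (known family).** Let $\Upsilon\ge4$ and $T\ge5\Upsilon L$, and let the horizon be long. If some member of $\mathcal H$ omits an arm, then
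$$R^\star(\mathcal H)\ge c\,\rho(\kappa(\mathcal H)).$$

**Theorem 5 (unknown family).** Let $\Upsilon\ge4$ and $T\ge5\Upsilon L$, and let the horizon be long. Then
$$R^\star_\kappa\ge c\Big(\rho(\kappa)+\sqrt{AT\min\{\Upsilon,\Upsilon^\dagger\}}\Big).$$

Theorem 9 will show that Corollary 4 is tight. The second term of $\rho$ equals $\sqrt{A\Upsilon T}\ln(1+y)/y$, so a known family gives three regimes.

| Spacing | Order of the minimax regret |
|---|---|
| $L\le\kappa\sqrt{T/(A\Upsilon)}$ | $\sqrt{A\Upsilon T}$ |
| intermediate | $(\kappa T/L)\ln(1+y)$ |
| $L\ge\sqrt{\kappa T/\Upsilon}\,\ln(eA/\kappa)$ | $\sqrt{\kappa\Upsilon T}$ |

AdSwitch shows that the rate $\tilde O(\sqrt{A\Upsilon T})$ needs no separation between breakpoints. By contrast, any improvement based on the supports needs a separation that grows like $\sqrt{T/\Upsilon}$. This is so even when every breakpoint moves at least $A-1$ arms.

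Theorem 5 says that a learner who does not know the family pays the full price for about $\Upsilon^\dagger$ breakpoints. For example, take $\kappa=1$, $\Upsilon=A$ and $L\asymp\sqrt{T/A}$. The minimax regret is of order $\sqrt{AT}\ln A$ with a known sentinel. It is $A^{5/6}\sqrt T$, within $\sqrt{\ln A}$, with an unknown sentinel. It is $A\sqrt T$ with unrestricted supports.

### 3.2 Proof of Corollary 4

The next lemma evaluates the infimum in Theorem 3.

**Lemma 6.** Let $f(\alpha)=\frac\Upsilon\alpha\big(\kappa+Ae^{-\alpha L/\kappa}\big)$. Then $\alpha T+f(\alpha)\ge\rho(\kappa)/2$ for all $\alpha>0$. Moreover, $f(\alpha)\le\rho(\kappa)/2$ for all $\alpha\ge2\rho(\kappa)/T$.

Let $\kappa=\kappa(\mathcal H)$, and relabel the arms so that some member of $\mathcal H$ omits arm 1. Let $\mathcal H'$ consist of all such members, and let $\kappa'=\kappa(\mathcal H')$. Mix an optimal $w$ for $\mathcal H'$ with the point mass on arm 1, in proportions $\kappa':1$. This shows $\kappa\le\kappa'+1\le2\kappa'$.

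By (1), some distribution $\nu$ on $\mathcal H'$ includes each arm with probability at most $v=1/\kappa'\le2/\kappa$. Apply Theorem 3 with $J=\lfloor\Upsilon/4\rfloor\ge\Upsilon/7$ copies of $(\nu,v,L)$. The resulting instance lies in $\mathcal M(\mathcal H)$. The expression in braces is at least $(2\alpha T+f(2\alpha))/7\ge\rho(\kappa)/14$. ∎

### 3.3 Proof of Theorem 3

All our instances have means in $\{1/8,1/4,1/2,3/4\}$, so they satisfy Assumption 1. They are built around the vector $\mu^0=(1/2,1/4,\dots,1/4)$.

**Lemma 7.** Let $(\nu,v,\ell)$ be as in Theorem 3, and let $\alpha\in(0,1]$. Fix a policy, a block of $N\ge10\ell+2A/\alpha$ rounds, and the means before the block. At least one of the following holds.

(a) With means $\mu^0$ throughout the block, the regret on the block is at least $\alpha N/96$.

(b) Some choice of means gives regret at least $\frac1{40\alpha}\big(\frac1v+Ae^{-\alpha v\ell}\big)$ on the block. These means equal $\mu^0$ on the first and last $\ell$ rounds. They have at most four breakpoints, at least $\ell$ apart, whose supports all contain one set of positive $\nu$-probability.

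Put $\psi_j(\alpha)=1/v_j+Ae^{-\alpha v_j\ell_j}$. The sets are nonempty, so $v_j\ge1/(A-1)$ and $1\le\psi_j\le2A$. By continuity, some $\alpha>0$ satisfies $\alpha^2T=\sum_j\psi_j(\alpha)$. For this value, $\alpha\le\sqrt{2AJ/T}\le1/(8A)$.

Take consecutive blocks of lengths $N_j=\lfloor\psi_j/(2\alpha^2)\rfloor+10\ell_j$. Their total length is at most $T$, and we use $\mu^0$ on any remaining rounds. Also
$$\lfloor\psi_j/(2\alpha^2)\rfloor\ge\psi_j/(4\alpha^2)\ge2A/\alpha,$$
so Lemma 7 applies to each block in turn. In either of its cases, block $j$ has regret at least $\psi_j/(384\alpha)$, and the means chosen for later blocks do not affect this. Summing over $j$ and using $\alpha T=\sum_j\psi_j/\alpha$ completes the proof. ∎

### 3.4 Proof of Theorem 5

Corollary 4, applied to $\kappa$ singletons, gives $R_\kappa^\star\ge c\rho(\kappa)$. This suffices for $A=2$, so assume $A\ge3$.

Next apply Theorem 3 with $J=\min\{\kappa,\lfloor\Upsilon/4\rfloor\}$, with $\ell_j=L$, and with $\nu_j$ uniform on the singletons of $\{2,\dots,A\}$. A set of at most $\kappa$ arms meets all supports of the resulting instance. Hence
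$$R^\star_\kappa\ge c\sqrt{AT\min\{\kappa,\Upsilon\}}.\tag{2}$$

For the remaining term, we build a hard instance without a sentinel and then insert a sentinel that the policy is unlikely to see. Split $\{2,\dots,A\}$ into sets $\mathcal A_1$ and $\mathcal A_2$, each of size at least $A/4$. For $a\in\mathcal A_1$, let $\mu^a$ be $\mu^0$ with arm $a$ raised to $3/4$. Call these vectors and $\mu^0$ *plain*.

**Lemma 8.** Let $K\ge2$ and $N\ge64A$ be integers with $192KL\le\sqrt{AN}$. Fix a policy and the means up to some round, at which the mean vector is plain. The means on the next $KN$ rounds can be chosen so that:

- the regret on these rounds is at least $K\sqrt{AN}/3072$;
- there are at most $2K$ breakpoints, at least $L$ rounds from each other and from both ends;
- one arm belongs to all their supports, and the final vector is plain.

Let $J_0=\min\{\Upsilon/2,\ (\kappa^2AT/L^2)^{1/3}/42\}$. In view of (2), it remains to prove $R^\star_\kappa\ge c\sqrt{AJ_0T}$. If $J_0<2\kappa$, this follows from (2).

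Otherwise put $K=\lfloor J_0/\kappa\rfloor$, $J=\kappa K\in[J_0/2,J_0]$ and $N=\lfloor T/J\rfloor$. The horizon is long, so $N\ge64A$. Moreover,
$$(192KL)^2=\frac{192^2J^2L^2}{\kappa^2}\le\frac{192^2}{42^3}\cdot\frac{AT}{J}\le\frac{AT}{2J}\le AN.$$
Starting from $\mu^0$, apply Lemma 8 $\kappa$ times in succession, and keep the final vector until round $T$. There are at most $2J\le\Upsilon$ breakpoints, and a set of at most $\kappa$ arms meets all their supports. The regret is at least $J\sqrt{AN}/3072\ge c\sqrt{AJ_0T}$. ∎

## 4. The Probe-and-Survey Algorithm

Set
$$n_0=\lceil12\Delta^{-2}\rceil,\qquad n=\lceil128\Delta^{-2}\ln T\rceil,\qquad F=(A+1)n.$$
Time is divided into *slots* of $F$ rounds. The algorithm keeps a *reference* $r\in[0,1]^A$, a probing rate $\alpha\le1/F$, and a distribution $w$ on the arms with all $w_a\ge1/(2A)$. It explores in two ways.

- A **probe** of arm $a$ uses at most the first $n$ rounds of a slot. It pulls $a$ repeatedly, and stops *quietly* at the first $j\in[n_0,n]$ for which the average of its $j$ rewards is within $\Delta/4$ of $r_a$. If there is no such $j$, it raises an *alarm*.
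- A **survey** uses the last $An$ rounds of a slot. It pulls each arm $n$ times and replaces $r$ by the vector $r'$ of empirical means.

In all other rounds, including an incomplete final slot, the algorithm plays a *leader* in $\arg\max_ar_a$.

> **Algorithm 1: Probe-and-Survey**
>
> **Input:** an initial $w$, a level $\theta\in[0,1]$, and a rule for $\alpha$.
>
> Make a survey in the first slot. In each later slot, with probability $F\alpha$, do the following.
>
> 1. Draw $a\sim w$ and probe it. Let $N$ be the number of pulls made.
> 2. If the probe is quiet, make a survey with probability $N/(An)$.
> 3. If it raises an alarm, make a survey and let $\hat D=\{b:|r'_b-r_b|\ge3\Delta/4\}$. Record the *charge* $\xi=\min\{2A,\,1/w(\hat D)\}$. If $0<w(\hat D)\le\theta$, update every weight by
> $$w_b\leftarrow(1-2\eta)w_b+\eta\,\frac{w_b\mathbf 1\{b\in\hat D\}}{w(\hat D)}+\frac\eta A,\qquad\eta=\frac1{2A}.$$

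The update keeps $w$ a distribution with all $w_b\ge1/(2A)$. The choice $\theta=0$ keeps $w$ fixed.

Let $\Xi$ be the sum of the charges recorded so far. The rate $\alpha$ is either constant or given by
$$\alpha=\min\Big\{\frac1F,\ \sqrt{\frac{2A+\Xi}{T}}\Big\}.\tag{3}$$
The *self-tuned* version uses (3), a uniform initial $w$, and $\theta=1$. It needs only $A$, $T$ and $\Delta$. A change that turns out to involve many arms receives a small charge, so it hardly raises the rate.

## 5. Regret Analysis

### 5.1 Regret Upper Bounds

**Theorem 9.** For a long horizon, Probe-and-Survey with suitable inputs shows that
$$R^\star(\mathcal H)\le C\rho(\kappa(\mathcal H)),\qquad R_\kappa^\star\le C\Big(\rho(\kappa)+\sqrt{AT\min\{\Upsilon,\Upsilon^\dagger\ln A\}}\Big).$$

**Theorem 10.** Consider an instance satisfying Assumption 1, with $\Upsilon=\Upsilon_T\ge1$ breakpoints and a long horizon. The self-tuned version satisfies
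$$R_T\le C\sqrt{AT}+C\inf_{\lambda>0}\Big\{\lambda T+\frac A\lambda\sum_{k=1}^{\Upsilon}\Big(\frac1{m_k}+e^{-\lambda m_kL_k/A}\Big)\Big\}.\tag{4}$$
If all $L_k\ge\sqrt{AT}$, then with $\kappa=\kappa(\{E_1,\dots,E_\Upsilon\})$,
$$R_T\le C\sqrt{T\min\Big\{A\Big(1+\sum_k\frac1{m_k}\Big),\ \kappa(\Upsilon+A\ln A)\Big\}}.\tag{5}$$

Bound (4) needs no separation and never exceeds $C\sqrt{A\Upsilon T}$. It is also sharp for each list of widths $m_j<A$ and lengths $\ell_j$ that fits in the horizon, provided each entry may be used by four breakpoints. To see this, take $\nu_j$ uniform on the $m_j$-subsets of $\{2,\dots,A\}$ in Theorem 3. Then $v_j=m_j/(A-1)\le2m_j/A$, and the lower bound has the order of the infimum in (4).

The additive $\sqrt{AT}$ is the price of not knowing the widths. By Lemma 7 with $N=T$ and singleton sets, a policy with regret $O(\sqrt{AT})$ on all instances with at most four breakpoints has regret $\Omega(\sqrt{AT})$ even when nothing changes.

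As an illustration, suppose that half of the arms move at each of $\Upsilon$ well-separated breakpoints. Then (5) gives $O(\sqrt{(A+\Upsilon)T})$. The guarantees for GLR-klUCB are $O(\sqrt{A\Upsilon T\ln T})$ with global restarts and $O(A\sqrt{\Upsilon T\ln T})$ with local restarts.

### 5.2 Three Lemmas

We take $C_0$ large enough that a long horizon implies
$$256\,AF\sqrt{\Upsilon/T}\le1.\tag{6}$$
A slot is *clean* if it lies within one segment, and *dirty* otherwise. There are at most $\Upsilon$ dirty slots.

We analyze an *idealized run*, which differs from the real one in two ways in a clean slot with means $\mu$. Each survey estimate is projected onto $[\mu_a-\Delta/8,\mu_a+\Delta/8]$. A probe of an arm with $|\mu_a-r_a|\le\Delta/8$ is always treated as quiet.

By Hoeffding's inequality, the two runs differ with probability at most $(T/F)\cdot2(A+1)e^{-n\Delta^2/32}\le2T^{-3}$. Their regrets therefore differ by at most 1. Everything below concerns the idealized run.

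The reference is *fresh* in a clean slot if it comes from a clean slot of the same segment. A fresh reference produces no alarm. So there is at most one alarm per dirty slot and at most one in the clean slots of each segment, which makes at most $3\Upsilon$ in all. Let $\alpha_i$ be the rate in slot $i$, and let $\xi_i$ be its charge, with $\xi_i=0$ if there is no alarm.

**Lemma 11.** The regret satisfies
$$R_T\le C\,\mathbb E\sum_iF\alpha_i+2\,\mathbb E\sum_i\frac{\xi_i}{\alpha_i}+CF\Upsilon.$$

To bound the charges, let $i_k$ be the first slot that begins after $\tau^{(k)}$. Breakpoint $k$ is *armed* if, at the start of slot $i_k$, the reference comes from a clean slot of segment $k-1$. In that case we use the current $r$ and $w$ to define
$$D^{(k)}=\{a:|\mu^{(k)}_a-r_a|\ge\Delta/2\}\supseteq E_k,\qquad u_k=w(D^{(k)}).$$
An armed breakpoint is *missed* if no survey occurs in the clean slots of segment $k$. It is *caught* if the first such survey follows an alarm, and that alarm is called a *catch*. Let $M$ be the number of missed breakpoints and $Z$ the number of surveys in dirty slots.

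**Lemma 12.**

(a) At the catch of breakpoint $k$, we have $E_k\subseteq\hat D\subseteq D^{(k)}$. Hence $1/u_k\le\xi\le1/w(E_k)$.

(b) Every other alarm can be attributed to a survey in a dirty slot, or to a breakpoint armed and missed since the preceding survey. Each such survey receives at most two alarms, and each such breakpoint at most one.

(c) Condition on the history before slot $i_k$. Suppose that $k$ is armed and the current rate is $\alpha$. Then $\mathbb P(k\text{ missed})\le e^{1-\alpha u_kL_k/2}$. If $L_k\ge4F$, then also
$$\mathbb P(k\text{ missed})\le\frac4{\alpha L_k}\,\mathbb E\big[\xi\,\mathbf 1\{k\text{ caught}\}\big],$$
where $\xi$ is the charge of the catch.

The last inequality bounds the misses, which the algorithm cannot see, by the catches, from which it learns. Let $U$ be the number of updates of $w$. Let $G$ be the total charge of the catches that trigger an update.

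**Lemma 13.** Suppose that $w$ is initially uniform, and that some distribution $w^\star$ satisfies $w^\star(E_k)\ge1/\kappa$ for all $k$. Then $G\le4\kappa A\ln A+8\kappa U$.

### 5.3 Proof of Theorem 9

Write $\rho=\rho(\kappa)$, with $\kappa=\kappa(\mathcal H)$ when the family is known. Put $B=\rho$ for a known family, and
$$B=\rho+\sqrt{\kappa AT\ln A}+\big(\kappa A^2T^2\ln A/L\big)^{1/3}$$
for an unknown one. It suffices to achieve regret $C\min\{B,\sqrt{A\Upsilon T}\}$.

We always have $\Xi\le6A\Upsilon$. By Lemma 11, the constant rate $\sqrt{A\Upsilon/T}$ therefore gives regret $C\sqrt{A\Upsilon T}$. This settles the case $B\ge\sqrt{A\Upsilon T}$. It also settles the case $y<1$, in which $\rho\ge\sqrt{A\Upsilon T}\ln2$.

In the remaining case, take the constant rate $\alpha=256B/T$. By (6), $\alpha\le1/F$. Also $\alpha L\ge256\kappa\ln2\ge128\kappa$, so $L\ge128F$. In particular the first slot is clean, and $\mathbb EZ\le\Upsilon F\alpha$. Set
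$$W=\Upsilon\big(e^{1-\alpha L/(128\kappa)}+2F\alpha\big).$$
Lemma 6 at the point $\alpha/128$, together with (6), gives
$$\frac{\kappa\Upsilon+AW}{\alpha}+F\Upsilon\le C\rho.\tag{7}$$

**Known family.** Take $\theta=0$, and let $w$ be the average of the uniform distribution and a maximizer in (1). Then $u_k\ge w(E_k)\ge1/(2\kappa)$. Lemma 12 gives $\mathbb E[M+2Z]\le W$ and $\mathbb E\Xi\le2\kappa\Upsilon+2AW$. Lemma 11 and (7) now give $R_T\le C\rho$.

**Unknown family.** Start from a uniform $w$ and take $\theta=1/(32\kappa)$. Write $M=M_1+M_2$, where $M_1$ counts the misses with $u_k\le\theta$. The first bound in Lemma 12(c) gives $\mathbb E[M_2+2Z]\le W$. When $u_k\le\theta$, a catch of $k$ triggers an update, by Lemma 12(a). So the second bound in Lemma 12(c) gives
$$\mathbb EM_1\le\frac{4\,\mathbb EG}{\alpha L}\le\frac{\mathbb EG}{32\kappa}.$$

A catch that triggers an update has charge at least $1/\theta$. Therefore $U\le\theta G+M_1+M_2+2Z$, and Lemma 13 yields
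$$\mathbb EG\le4\kappa A\ln A+\tfrac14\mathbb EG+\tfrac14\mathbb EG+8\kappa W.$$
It follows that
$$\mathbb EG\le8\kappa A\ln A+16\kappa W,\qquad \mathbb EM_1\le\frac{32\kappa A\ln A}{\alpha L}+\frac W2.$$

A catch without an update has charge at most $32\kappa$. Adding up the charges of all alarms,
$$\mathbb E\Xi\le32\kappa\Upsilon+\mathbb EG+2A(\mathbb EM_1+W)\le C\Big(\kappa\Upsilon+AW+\kappa A\ln A+\frac{\kappa A^2\ln A}{\alpha L}\Big).$$
By (7) and the definition of $B$, we have $\mathbb E\Xi/\alpha\le CB$. Lemma 11 concludes the proof. ∎

### 5.4 Proof of Theorem 10

Let $S_i$ be the value of $2A+\Xi$ at the start of slot $i$, and let $S$ be its final value. Since $S\le8A\Upsilon$, inequality (6) shows that $\alpha_i=\sqrt{S_i/T}$. Since $\xi_i\le2A\le S_i$, we have $\xi_i/\sqrt{S_i}\le3(\sqrt{S_{i+1}}-\sqrt{S_i})$. Lemma 11 and (6) therefore give
$$R_T\le C\sqrt{T(\mathbb ES+\Upsilon)}.\tag{8}$$
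Moreover, $\mathbb EZ\le1+\Upsilon F\,\mathbb E\sqrt{S/T}$. By (6),
$$4A\,\mathbb EZ\le4A+4\sqrt{\Upsilon\,\mathbb ES}\le4A+8\Upsilon+\tfrac12\mathbb ES.\tag{9}$$

**Proof of (4).** Fix $\lambda>0$, and put $\Psi=A\sum_k(1/m_k+e^{-\lambda m_kL_k/A})$. Note that $\Psi\ge\Upsilon$.

Consider the first survey, if any, after which $2A+\Xi\ge16\lambda^2T$. Up to and including that survey, $2A+\Xi\le16\lambda^2T+2A$. Afterwards the rate is at least $4\lambda$. At all times $w(E_k)\ge m_k/(2A)$.

By Lemma 12, a catch of $k$ has charge at most $2A/m_k$. A breakpoint $k$ armed after that survey is missed with conditional probability at most $e^{1-\lambda m_kL_k/A}$. Applying Lemma 12(b) to the later alarms gives
$$\mathbb ES\le16\lambda^2T+2A+2e\Psi+4A\,\mathbb EZ.$$
With (9), this yields $\mathbb ES\le C(A+\lambda^2T+\Psi)$. Now (4) follows from (8) and $2\sqrt{T\Psi}\le\lambda T+\Psi/\lambda$.

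**Proof of (5).** For the first bound, take $\lambda=\sqrt{A(1+\sum_k1/m_k)/T}$ in (4). Then $\lambda L_k\ge A$, so each exponential is at most $e^{-m_k}\le1/m_k$.

For the second bound, note that $\alpha_iL_k\ge A$ for every $i$, and that $L_k\ge4F$ by (6). Every catch triggers an update because $\theta=1$. Hence Lemma 12(c) gives $\mathbb EM\le4\,\mathbb EG/A$, and
$$\mathbb ES\le2A+9\,\mathbb EG+4A\,\mathbb EZ.$$
Lemma 13 with $U\le3\Upsilon$ gives $G\le C\kappa(\Upsilon+A\ln A)$. We conclude by (9) and (8). ∎

## 6. Conclusion

With gaps bounded away from zero, the effective number of arms in a piecewise-stationary bandit is the fractional hitting number of its changes, provided the segments are long enough. We identified the required spacing, and the regret below it, up to constant factors. We also identified the cost of learning which arms to watch, within $\sqrt{\ln A}$.

Several points remain open. We have not optimized the dependence on $\Delta$ or the power of $A$ in the horizon condition. Unlike GLR-klUCB, our algorithm must be given $\Delta$. The factor $\sqrt{\ln A}$ between Theorems 5 and 9 is unresolved, and the inputs used in Theorem 9 depend on $\kappa$, $L$ and $\Upsilon$.

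## Appendix A. Elements of the Lower Bounds

### A.1 Proof of Lemma 6

Put $x=\alpha L/\kappa$ and $u=\ln(1+y)$. Then
$$\alpha T=\frac{\kappa T}{L}\,x,\qquad f(\alpha)=\frac{\kappa\Upsilon}{\alpha}+\frac{\kappa T}{L}\cdot\frac{y^2e^{-x}}{x}.$$
We use the inequalities $y/(1+y)\le u\le y/\sqrt{1+y}$.

If $x\le u$, then $y^2e^{-x}/x\ge y^2/((1+y)u)\ge u$. So $\alpha T+f(\alpha)\ge\kappa Tu/L$ for every $x>0$. Also $\alpha T+f(\alpha)\ge2\sqrt{\kappa\Upsilon T}$. These two bounds give the first claim.

If $\alpha\ge2\rho(\kappa)/T$, then $\kappa\Upsilon/\alpha\le\sqrt{\kappa\Upsilon T}/2$ and $x\ge2u$. The latter gives $y^2e^{-x}/x\le(y/(1+y))^2/(2u)\le u/2$. This proves the second claim. ∎

### A.2 Proof of Lemma 7

Number the rounds of the block from 1 to $N$. Let $P$ be the law of the run when the means are $\mu^0$ on the block. For an interval $I$, let $x(I)$ be the expected number, under $P$, of pulls in $I$ of arms other than 1. Each such pull costs $1/4$. If (a) fails, then $x((0,N])\le\alpha N/24$.

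Put $d_1=\lceil1/(\alpha v)\rceil$ and $d_2=\lceil(A-1)/\alpha\rceil$, so that $d_1\le d_2\le A/\alpha$. For an integer $t\in[\ell,N-4\ell-d_2]$, consider
$$I_1=(t,t+d_1],\qquad I_2=(t,t+\ell],\qquad I_3=(t+\ell,t+\ell+d_2].$$
There are at least $N/2$ such values of $t$. A given round belongs to $I_s$ for at most $|I_s|$ of them. So the average over $t$ of $\sum_{s=1}^3x(I_s)/|I_s|$ is at most $\alpha/4$. Fix a $t$ for which this sum is at most $\alpha/4$. Then
$$x(I_1)\le\frac1{2v},\qquad x(I_2)\le\frac{\alpha\ell}4,\qquad x(I_3)\le\frac{A-1}2.$$

**Direct change.** By averaging over $\nu$, there is a set $E$ of positive probability whose arms receive at most $1/2$ expected pulls in $I_1$. With probability at least $1/2$, none of them is pulled there.

Raise these arms to $3/4$ on $(t,t+\max\{\ell,d_1\}]$. The probability that none of them is pulled in $I_1$ is unchanged. So the regret on the block is at least $d_1/8\ge1/(8\alpha v)$.

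**Masked change.** By averaging again, choose a set $E$ of positive probability whose arms receive at most $\alpha v\ell/4$ expected pulls in $I_2$. Choose an arm $a\ne1$ with at most $1/2$ expected pulls in $I_3$. The event $\Gamma$ that $a$ is not pulled in $I_3$ has $P(\Gamma)\ge1/2$.

Let $\mu^E$ be $\mu^0$ with the arms of $E$ lowered to $1/8$. After round $t$, use in order:

1. $\mu^E$ for $\ell$ rounds;
2. $\mu^0$ with arm $a$ raised to $3/4$, for $\max\{\ell,d_2\}$ rounds;
3. $\mu^E$ for $\ell$ rounds;
4. $\mu^0$ for the rest of the block, which is at least $\ell$ rounds.

All four supports contain $E$. Let $Q$ be the law of the run when only the first of these modifications is made. The probability of $\Gamma$ on the full instance equals $Q(\Gamma)$. Indeed, up to the end of $I_3$ the two instances differ only on arm $a$ during $I_3$.

Let $\mathrm{kl}$ denote the binary relative entropy. The chain rule gives
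$$\mathrm{KL}(P\|Q)\le\mathrm{kl}(1/4,1/8)\,\alpha v\ell/4\le\alpha v\ell/4.$$
The data-processing inequality gives
$$\mathrm{KL}(P\|Q)\ge\mathrm{kl}(P(\Gamma),Q(\Gamma))\ge\tfrac12\ln\frac1{Q(\Gamma)}-\ln2.$$
Hence $Q(\Gamma)\ge\frac14e^{-\alpha v\ell}$. The regret on the block is at least $d_2Q(\Gamma)/4\ge Ae^{-\alpha v\ell}/(32\alpha)$.

Since $\max\{p/8,q/32\}\ge(p+q)/40$ for $p,q\ge0$, one of the two constructions satisfies (b). ∎

### A.3 Proof of Lemma 8

Put $h=\sqrt{AN}$, $d=\lceil h\rceil\le2h$ and $B=\lceil Kh\rceil\le2Kh$. The hypotheses give $h\le N/8$ and $3L+d\le N/2$.

An *error* is a pull of a sub-optimal arm during the $KN$ rounds. Each error will cost at least $1/4$. An error is *counted* if it is among the first $B$. Let $Y\le B$ be the number of counted errors. Because $Y$ is bounded, a lower bound on $\mathbb EY$ survives the removal of an event of small probability.

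**First step: an instance with plain means.** We treat $K$ blocks of $N$ rounds in order, numbering rounds within the current block. Let $x(I)$ be the expected number of counted errors in $I$ if the current mean vector is kept.

If $x((0,N])\ge h/64$, keep that vector on the whole block.

Otherwise, average as in Section A.2 over the at least $N/2$ integers $t\in[L,N-2L-d]$. This gives a $t$ for which $I=(t,t+L]$ and $I'=(t+L,t+L+d]$ satisfy
$$x(I)\le\frac{Lh}{16N},\qquad x(I')\le\frac{dh}{16N}\le\frac A8.$$
*Mark* the interval $I$, and change the mean vector right after it, as follows.

- If the current vector is some $\mu^a$, switch to $\mu^0$. We call this a *lowering* block.
- If it is $\mu^0$, choose $a\in\mathcal A_1$ with at most $1/2$ expected counted pulls in $I'$, and switch to $\mu^a$. We call this a *raising* block.

**Second step: this instance has $\mathbb EY\ge B/384$.** The claim is clear if $\mathbb P(Y=B)\ge1/4$, so assume the contrary.

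In a raising block, couple the runs with and without the switch. They share their internal randomness and all rewards except those of $a$ after the switch. They agree until $a$ is pulled after the switch.

With probability at least $1/2$, the run without the switch makes no counted pull of $a$ in $I'$. On this event there are two cases. If $a$ is not pulled in $I'$, the run with the switch makes $d$ errors there. If $a$ is pulled, then $B$ errors precede that pull, and they are errors in both runs. In either case, the run with the switch has $d$ counted errors in $I'$ or has $Y=B$.

A raising block thus contributes at least $d/4\ge h/64$ to $\mathbb EY$. A block with no switch also contributes at least $h/64$. Two lowering blocks are never adjacent, so at least $\lfloor K/2\rfloor\ge K/3$ blocks contribute. Hence $\mathbb EY\ge Kh/192\ge B/384$.

**Third step: inserting the sentinel.** Each marked interval precedes the switch in its block, so the bound on $x(I)$ holds in the instance just built. The marked intervals therefore contain at most $KLh/(16N)$ counted errors in expectation.

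Every pull of an arm in $\mathcal A_2$ is an error. So for some $\sigma\in\mathcal A_2$, the probability of a counted pull of $\sigma$ in a marked interval is at most
$$\frac4A\cdot\frac{KLh}{16N}=\frac{KL}{4h}\le\frac1{768}.$$

Lower the mean of $\sigma$ to $1/8$ on all marked intervals. The breakpoints are now exactly the endpoints of these intervals. They have the required spacing, and all their supports contain $\sigma$. The optimal arm is unchanged at every round.

Couple the runs before and after this modification. They agree up to and including the first pull of $\sigma$ in a marked interval. If that pull is not counted, both runs have $Y=B$. So their values of $Y$ differ with probability at most $1/768$. The final instance has $\mathbb EY\ge B/768$, and its regret on the $KN$ rounds is at least $Kh/3072$. ∎

## Appendix B. Elements of the Analysis of Probe-and-Survey

### B.1 Proof of Lemma 11

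We first record two properties of a probe of arm $a$ in a clean slot with means $\mu$. Let $\bar X_j$ be the average of its first $j$ rewards.

*If $|\mu_a-r_a|\ge\Delta/2$, the probe raises an alarm with probability at least $1/2$.* A quiet stop requires $|\bar X_j-\mu_a|\ge\varepsilon:=\Delta/4$ for some $j\ge n_0$. Apply Ville's inequality to the supermartingales $\exp(\pm4\varepsilon j(\bar X_j-\mu_a)-2j\varepsilon^2)$. This bounds the probability of a quiet stop by $2e^{-2n_0\varepsilon^2}\le2e^{-3/2}<1/2$.

*If $|\mu_a-r_a|\le\Delta/8$, then $\mathbb EN\le C$.* Indeed, Hoeffding's inequality gives $\mathbb P(N>j)\le2e^{-j\Delta^2/32}$ for $j\ge n_0$.

The first slot, the dirty slots and an incomplete final slot cost at most $(\Upsilon+2)F$. In the other slots we bound two sources of regret, conditionally on the past.

**Probes and surveys.** If the reference is fresh, these use at most $2F\alpha_i\,\mathbb EN\le CF\alpha_i$ pulls in expectation.

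If it is not fresh, a probe of length $N$ is followed by a survey with probability at least $N/(An)$. So the expected number of pulls is at most $2An$ times the probability of a survey in that slot. Such a survey makes the reference fresh, so it happens at most once per segment. These slots contribute at most $2An(\Upsilon+1)$ in total.

**Pulls of the leader.** Let $D=\{a:|\mu_a-r_a|\ge\Delta/2\}$. If $D$ is empty, the gap of the leader is less than $\Delta$, and so it is zero by Assumption 1.

Otherwise $w(D)\ge1/(2A)$, and an alarm occurs with probability at least $F\alpha_iw(D)/2$. The survey that follows is accurate within $\Delta/8$, so $\hat D\subseteq D$ and $\xi_i\ge1/w(D)$. The conditional expectation of $2\xi_i/\alpha_i$ is therefore at least $F$, which bounds the regret of the leader in the slot.

Summing over the slots proves the lemma. ∎

### B.2 Proof of Lemma 12

(a) At a catch, $r$ is within $\Delta/8$ of $\mu^{(k-1)}$ and $r'$ is within $\Delta/8$ of $\mu^{(k)}$. If $a\in E_k$, then $|r'_a-r_a|\ge3\Delta/4$. If $a\in\hat D$, then $|\mu^{(k)}_a-r_a|\ge5\Delta/8$. This gives both inclusions. Since $\hat D$ is nonempty, $\xi=1/w(\hat D)$.

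(b) Consider the survey that follows the alarm, and the survey before it. If either lies in a dirty slot, attribute the alarm to that survey. Each survey is used at most twice in this way.

Otherwise they lie in clean slots of segments $j'$ and $j$ respectively. We have $j'>j$, because a fresh reference produces no alarm. Breakpoint $j+1$ is then armed. If $j'=j+1$, the alarm is its catch. If $j'>j+1$, that breakpoint was missed, and we attribute the alarm to it. Different alarms give different values of $j$.

(c) Segment $k$ contains $b\ge L_k/F-2$ clean slots. The variables $r$, $w$ and $\alpha$ do not change until a survey occurs. Given that none has occurred, each of these slots produces an alarm with probability at least $q=F\alpha u_k/2\le1/2$. Hence
$$\mathbb P(k\text{ missed})\le e^{-qb}\le e^{1-\alpha u_kL_k/2}.$$

For each of the $b$ slots, the probability of reaching it without a survey is at least $\mathbb P(k\text{ missed})$. Summing over the slot in which the catch occurs gives
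$$\mathbb P(k\text{ caught})\ge bq\,\mathbb P(k\text{ missed}).$$
If $L_k\ge4F$, then $bq\ge\alpha u_kL_k/4$. The second bound follows because $\xi\ge1/u_k$ at the catch. ∎

### B.3 Proof of Lemma 13

Consider an update from $w$ to $w'$, and put $z_a=\mathbf 1\{a\in\hat D\}/w(\hat D)$. We have $\eta z_a\le1$ and $2\eta\le1/2$. Also $w'_a/w_a\ge(1-2\eta)(1+\eta z_a)$, so
$$\ln(w'_a/w_a)\ge-4\eta+\eta z_a/2.$$

The potential $\sum_aw^\star_a\ln w_a$ therefore changes by at least $-4\eta$ at every update. At an update triggered by a catch, Lemma 12(a) gives $w^\star(\hat D)\ge1/\kappa$, and the change is at least $-4\eta+\eta\xi/(2\kappa)$.

The potential starts at $-\ln A$ and is never positive. Hence $\ln A\ge-4\eta U+\eta G/(2\kappa)$. Substituting $\eta=1/(2A)$ proves the lemma. ∎
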